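# On the Order of the Steps in Stochastic Approximation

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask whether permuting the steps of the Robbins–Monro process can affect its convergence with probability one. The steps tend to zero and have a divergent sum. The regression function is continuous at the root and satisfies standard sign, separation and growth conditions. The error tails have an integrable envelope, which they attain up to constants near the root; this includes all nondegenerate i.i.d. errors with mean zero.

Under these assumptions the decreasing order is the worst: if the process converges with the steps in decreasing order, it converges with them in every order. There is also a best order, which depends on the steps alone. We give necessary and sufficient conditions for convergence in these two orders, and we characterize the error tails for which the order never matters. For bounded errors and for normal errors it can matter.

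## 1. Introduction and Summary

Let $Y(x)$ be an observation that can be made at any real level $x$, let $M(x)$ be its mean, and let $\theta$ be the root of $M(x)=\alpha$. Robbins and Monro [1] approximate $\theta$ by

$$X_{n+1}=X_n-a_n(Y_n-\alpha).\tag{1}$$

Here $X_1$ is a constant, the steps $a_n$ are fixed positive numbers, and, given the past, $Y_n$ is distributed as $Y(x)$ at $x=X_n$. The classical conditions for convergence with probability one are $\sum a_n=\infty$ and $\sum a_n^2<\infty$ (Blum [2]).

Wolff [3] considered errors of bounded variance, with linear upper and lower bounds on $|M(x)-\alpha|$. He showed that

$$a_n\to0,\qquad \sum a_n=\infty\tag{2}$$

already gives convergence in the quadratic mean. His steps need not be monotone, and (2) is unaffected by permuting them. He also asserted that (2) gives convergence with probability one. That assertion is incorrect. His inequality (13) transfers a mean square bound to a stopped process, for which it need not hold, and normal errors with $a_n=1/\log(n+2)$ give a counterexample (section 4).

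One might still expect the correct condition to ignore the order of the steps, as (2) does. It does not. Take responses equal to 0 or 1, a logistic curve $M$, and $\alpha=1/2$. Let

$$a_n=1/\log(k+2)\ \text{ if } n=3^k,\ k\ge1,\qquad a_n=1/n\ \text{ otherwise}.\tag{3}$$

Then $X_n\to\theta$ with probability one. If the same steps are sorted into decreasing order, $X_n\to\theta$ with probability zero.

Our main result is that, under the assumptions of section 3, the reverse never happens: convergence in the decreasing order implies convergence in every order (Theorem 1). At the other extreme, some order gives convergence exactly when the individual error terms in (1) tend to zero (Theorem 2). Theorem 3 identifies the error tails for which the two extremes coincide. Among tails $\exp(-t^\beta)$, these are the ones with $\beta\le1$. None of these conclusions needs a moment beyond the first.

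The closest earlier work is of three kinds.

*Sufficient conditions on the steps.* For sub-Gaussian errors, square summability can be replaced by $\sum e^{-\varepsilon/a_n}<\infty$ for all $\varepsilon>0$ (Benaïm [4], Proposition 4.4). For errors with $p$-th moments, $p>1$, Nguyen, Nguyen, Nguyen and Maguluri [5] prove convergence for nonincreasing steps with $\sum a_n^p<\infty$. They show sharpness for power steps by constructing unfavourable errors. They also allow errors that grow with the level, which we do not. Our conditions are necessary and sufficient for each individual model that we cover.

*Pathwise conditions on the errors.* The condition of Kushner and Clark [6] is both necessary and sufficient for suitable $M$ (Wang, Chong and Kulkarni [7]). We use this reduction and prove the version we need.

*Strong laws for independent variables.* The use of blocks goes back to Prokhorov [8], and criteria defined through truncated exponential moments to Nagaev [9]. Those criteria treat one sequence in its given order. For weighted averages, the case $M(x)=x$, Jamison, Orey and Pruitt [10] found the weights that work for all integrable i.i.d. errors at once. The thin sets below come from their counting condition.

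We know of no earlier identification of the worst and best orders of a step sequence.

## 2. Lemmas

Let $T_+,T_-:(0,\infty)\to[0,1]$ be nonincreasing. Put $T=T_++T_-$, and suppose that $\mu=\int_0^\infty T(t)\,dt$ is positive and finite. For $y>0$ the function

$$\varphi(\lambda,y)=\int_0^y\big(e^{\lambda t/y}-1\big)T(t)\,dt,\qquad\lambda\ge0,$$

is convex in $\lambda$ and increases strictly from $0$ to $\infty$. Define $\lambda(y)$ by $\varphi(\lambda(y),y)=1$, and set

$$H(y)=T(y)+\frac{e^{-\lambda(y)}}{y},\qquad G(y)=\sup_{0<t\le y}\Big(\frac{T(t)}4\Big)^{y/t}.\tag{4}$$

Roughly, $G(y)$ is the probability of the likeliest run of errors of equal size adding up to $y$.

Given steps satisfying (2), we group their indices by position and by size:

$$B_k=\{n:\ k-1\le a_1+\dots+a_{n-1}<k\},\qquad D_j=\{n:\ 2^{-j-1}<a_n\le2^{-j}\},$$

for $k\ge1$ and $j\ge0$. All these sets are finite. For large $k$, the steps in the block $B_k$ have a sum between $1/2$ and $2$. A set of indices is *thin* if it contains at most $2^j$ members of each $D_j$.

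In Lemmas C and D, $\{Z_n\}$ is a martingale difference sequence. The symbols $P_n$ and $E_n$ refer to conditioning on the past before $Z_n$, and we assume

$$P_n(\pm Z_n>t)\le T_\pm(t),\qquad t>0.\tag{5}$$

For a set $A$ of indices, let $\Delta_k(A)$ be the maximum of $|\sum_{n\in I\cap A}a_nZ_n|$ over intervals $I\subset B_k$.

**Lemma A.**

(i) *The ratio $\lambda(y)/y$ is nonincreasing, and $\lambda(y)\to\infty$ as $y\to\infty$.*

(ii) *For $r\ge1$, $\;H(ry)\le3T(y)+(ry)^{-1}e^{-r\lambda(y)/2}$.*

(iii) *If $A$ is thin, then $\sum_{n\in A}H(\varepsilon/a_n)<\infty$ for all $\varepsilon>0$.*

**Lemma B.** *If $T(t)=O(t^{-p})$ for some $p>1$, there are constants $C$ and $r$ such that $G(Cy)\le H(y)$ and $H(ry)\le13\,G(y)$ for all $y\ge1$.*

**Lemma C.** *If $\sum_{n\in A}H(\varepsilon/a_n)<\infty$ for all $\varepsilon>0$, then $\Delta_k(A)\to0$ with probability one.*

**Lemma D.** *Suppose also that, for some $K\ge1$,*

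$$P_n(\pm Z_n>t)\ge K^{-1}T_\pm(Kt),\qquad t>0.\tag{6}$$

*There is an $\varepsilon_0>0$ such that the following holds for $0<\varepsilon\le\varepsilon_0$ and $m\ge m_0(\varepsilon)$. If $1/(2m)\le a_n\le1/m$ for $i\le n<i+m$, then*

$$P_i\Big(\max_{i\le l<i+m}\Big|\sum_{n=i}^{l}a_nZ_n\Big|>\varepsilon\Big)\ge\tfrac12e^{-4K\lambda(\varepsilon m)}.$$

*Proof of Lemma A.* The number $u=\lambda(y)/y$ solves $\int_0^y(e^{ut}-1)T(t)\,dt=1$, so it is nonincreasing in $y$. For fixed $\lambda$, dominated convergence gives $\varphi(\lambda,y)\to0$ as $y\to\infty$. This proves (i).

For (ii), put $l=\lambda(ry)$. Splitting the integral at $y$ gives

$$1\le\varphi(l/r,y)+ry\,T(y)e^{l}.$$

If the second term is at least $1/2$, then $e^{-l}/(ry)\le2T(y)$. Otherwise convexity gives $\varphi(2l/r,y)\ge1$, so $l\ge r\lambda(y)/2$. In both cases (ii) follows.

For (iii), convexity gives $e^{\lambda t/y}-1\le(t/y)e^\lambda$ for $t\le y$. Hence $e^{-\lambda(y)}\le y^{-1}\int_0^ytT(t)\,dt$. Since $T$ is nonincreasing, it follows that $H(y)\le3y^{-2}\int_0^ytT(t)\,dt$. Apart from the finitely many terms with $a_n>1$, the series is therefore at most

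$$\frac3{\varepsilon^2}\sum_{j\ge0}2^{-j}\int_0^{\varepsilon2^{j+1}}tT(t)\,dt\le\frac{12\mu}{\varepsilon}.\qquad\blacksquare$$

*Proof of Lemma B.* Write $\tau=T/4\le1/2$ and $u=\lambda(y)/y\le\lambda(1)$. For $t\le y$,

$$\tfrac t2\,e^{ut/2}T(t)\le\int_0^ye^{us}T(s)\,ds\le1+\mu .$$

Thus $\tau(t)\le e^{-ut/2}$ when $1+\mu\le t\le y$. For $t<1+\mu$, the product $ut$ is bounded and $\tau(t)\le1/2$. Hence $\tau(t)^{C_1}\le e^{-ut}$ for all $t\le y$, with $C_1\ge1$ independent of $y$.

Since $tT(t)\le\mu$ and $\tau\le 1/2$, there is also a $C_2$ with $\tau(t)^{C_2}\le1/(1+t)$ for all $t$. With $C=C_1+C_2$, Bernoulli's inequality gives

$$\tau(t)^{Cy/t}\le e^{-\lambda(y)}(1+t)^{-y/t}\le e^{-\lambda(y)}/y,\qquad t\le y.$$

For $y<t\le Cy$ the left side is at most $T(y)$. So $G(Cy)\le H(y)$.

Next choose $q\in(0,1)$ with $J=4\int_0^\infty\tau^{1-q}<\infty$, and put $L=\log(1/G(y))$. Then $\tau(t)\le e^{-Lt/y}$ for $t\le y$, so $\varphi(qL,y)\le J$. By convexity, $\lambda(y)\ge2L/r$ with $r=2\max(1,J)/q$. Lemma A(ii) now gives $H(ry)\le3T(y)+G(y)\le13\,G(y)$. ∎

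The next two proofs use the following identity. If $EZ=0$ and $u,y>0$, integration by parts gives

$$\begin{aligned}\frac{Ee^{u\min(Z,y)}-1}{u}={}&\int_0^y(e^{ut}-1)P(Z>t)\,dt-\int_y^\infty P(Z>t)\,dt\\&+\int_0^\infty(1-e^{-ut})P(Z<-t)\,dt.\end{aligned}\tag{7}$$

*Proof of Lemma C.* We bound the probability of a large sum within a block by a quantity that is additive over the steps. The total of these bounds is then independent of the order.

Fix $0<\eta<1$. Put $y_n=\eta^2/a_n$ and $\bar Z_n=\min(Z_n,y_n)$. By the Borel–Cantelli lemma, with probability one $\bar Z_n=Z_n$ for all large $n\in A$. By hypothesis, the numbers

$$p_k=\sum_{n\in A\cap B_k}a_ne^{-\lambda(y_n)}$$

have a finite sum. Consider a block that meets $A$, with $k$ so large that $p_k<1$, $\sum_{B_k}a_n\le2$, and $\int_{y_n}^\infty T\le\eta$ for $n\in B_k$. Put

$$L=\log(1/p_k),\qquad u_n=La_n/\eta=\eta L/y_n.$$

From (5), (7) and $1-e^{-s}\le\min(1,e^s-1)$ we get

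$$E_ne^{u_n\bar Z_n}\le1+u_n\big[\varphi(\eta L,y_n)+\eta\big].$$

Convexity gives $\varphi(\eta L,y)\le\eta\,\varphi(L,y)$. Moreover,

$$\varphi(L,y)\le\max\big(1,e^{L-\lambda(y)}\big)\int_0^ye^{\lambda(y)t/y}T(t)\,dt\le(1+\mu)\big(1+e^{L-\lambda(y)}\big).$$

Hence $E_ne^{u_n\bar Z_n}\le e^{d_n}$, where

$$d_n=La_n\big[(1+\mu)(1+e^{L-\lambda(y_n)})+1\big]\ge0.$$

Since $e^Lp_k=1$, we have $\sum_{A\cap B_k}d_n\le(5+3\mu)L$.

The partial products of $e^{u_n\bar Z_n-d_n}$ over $A\cap B_k$ form a nonnegative supermartingale. Its maximal inequality yields

$$P\Big(\max_{l}\sum_{n\in A\cap B_k,\ n\le l}a_n\bar Z_n\ge(6+3\mu)\eta\Big)\le e^{-L}=p_k.$$

Apply the Borel–Cantelli lemma, and repeat the argument for $-Z_n$. A sum over an interval is a difference of two initial sums, so $\limsup\Delta_k(A)\le2(6+3\mu)\eta$ with probability one. Let $\eta\to0$ along a sequence. ∎

*Proof of Lemma D.* We adapt the Cramér–Lundberg martingale argument for ruin probabilities. Relabel so that $i=1$; probabilities are conditional on the past at that time. Put

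$$y=\varepsilon m,\qquad\lambda=\lambda(y),\qquad v=2K\lambda/\varepsilon,\qquad u_n=va_n.$$

Take $m$ so large that $y\ge1$, $\lambda\ge1$ and $\int_y^\infty T\le1/(4K^2)$. By Lemma A(i),

$$K\lambda/y\le u_n\le2K\lambda/y\le2K\lambda(1).$$

Changing the sign of all the $Z_n$ if necessary, we may assume $\int_0^y(e^{\lambda t/y}-1)T_+(t)\,dt\ge1/2$. Then (6) gives

$$\int_0^y(e^{u_nt}-1)P_n(Z_n>t)\,dt\ge\frac1K\int_0^{y/K}(e^{K\lambda t/y}-1)T_+(Kt)\,dt\ge\frac1{2K^2}.$$

With $\bar Z_n=\min(Z_n,y)$, identity (7) therefore implies

$$E_ne^{u_n\bar Z_n}\ge1+\frac{u_n}{4K^2}\ge e^{\kappa u_n},$$

where $\kappa>0$ depends only on $K$ and $\lambda(1)$. Thus

$$R_l=\exp\Big(v\sum_{n\le l}a_n(\bar Z_n-\kappa)\Big),\qquad0\le l\le m,$$

is a bounded submartingale with $R_0=1$.

Let $\varepsilon\le\varepsilon_0=\kappa/4$. Let $S$ be the event that $\sum_{n\le l}a_nZ_n>\varepsilon$ for some $l\le m$. Let $\nu$ be the first such $l$ on $S$, and put $\nu=m$ otherwise. Since $\bar Z_n\le Z_n$ and $a_n\bar Z_n\le\varepsilon$, on $S$ we have $R_\nu\le e^{2\varepsilon v}=e^{4K\lambda}$. Since $\sum_{n\le m}a_n\ge1/2$, off $S$ we have

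$$R_\nu\le e^{v(\varepsilon-\kappa/2)}\le e^{-2K\lambda}\le\tfrac12 .$$

Optional stopping gives $1\le\frac12+e^{4K\lambda}P(S)$, as required. ∎

## 3. The Worst and the Best Order of the Steps

We assume that the law of $Y(x)$ depends measurably on $x$, and that for some constant $c$

$$M(\theta)=\alpha,\qquad M\text{ is continuous at }\theta,\qquad|M(x)-\alpha|\le c\,(1+|x-\theta|),\tag{8}$$

$$\inf_{|x-\theta|\ge\eta}\,(M(x)-\alpha)\operatorname{sgn}(x-\theta)>0\quad\text{for every }\eta>0.\tag{9}$$

These conditions are weaker than the conditions on $M$ in Theorem 2 of [3].

For the errors $Z(x)=Y(x)-M(x)$, define $T_\pm(t)=\sup_xP(\pm Z(x)>t)$. Form $T$, $H$ and $G$ as in section 2. We assume

$$0<\int_0^\infty T(t)\,dt<\infty,\tag{10}$$

and that, for some $K\ge1$ and $\delta>0$,

$$P(\pm Z(x)>t)\ge K^{-1}T_\pm(Kt)\qquad\text{for }t>0,\ |x-\theta|<\delta.\tag{11}$$

Conditions (10) and (11) hold in the following two cases.

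- $Z(x)$ is distributed as $\sigma(x)\xi$, where $\xi$ is any nondegenerate variable with mean zero, and $\sigma\ge0$ is bounded, with a positive lower bound near $\theta$.
- $|Z(x)|\le b$ for all $x$, and the variance is at least $s^2>0$ near $\theta$. There $EZ(x)^\pm\ge s^2/(2b)$, so $P(\pm Z(x)>s^2/(4b))\ge s^2/(4b^2)$, and $K=4b^2/s^2$ will do.

An *order* of the steps is a permutation of the sequence $\{a_n\}$. Under (2) there is a nonincreasing one, which we call the decreasing order and denote by $\{a_n^*\}$.

**Theorem 1.** *Under (2) and (8)–(11), the following are equivalent.*

(a) *$X_n\to\theta$ with probability one when the steps are in decreasing order.*

(b) *For every order of the steps, $X_n\to\theta$ with probability one.*

(c) *The steps satisfy*

$$\sum_nH(\varepsilon/a_n)<\infty\quad\text{for all }\varepsilon>0.\tag{12}$$

*If (12) fails, then $P(X_n\to\theta)=0$ in the decreasing order.*

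**Theorem 2.** *Every sequence satisfying (2) has an order, depending only on the sequence, with the following property. Whenever (8)–(11) hold and*

$$\sum_nT(\varepsilon/a_n)<\infty\quad\text{for all }\varepsilon>0,\tag{13}$$

*$X_n\to\theta$ with probability one in that order. If (8)–(11) hold and (13) fails, then $P(X_n\to\theta)=0$ in every order.*

**Theorem 3.** *Under (8)–(11), the following are equivalent.*

(a) *For every sequence satisfying (2), convergence to $\theta$ with probability one in some order implies it in every order.*

(b) *There is a constant $C>0$ such that $H(Cy)\le C\,T(y)$ for all large $y$.*

*If $T(t)=O(t^{-p})$ for some $p>1$, in particular if the variances are bounded, then $H$ may be replaced by $G$ both here and in (12).*

In the proofs we take $\theta=\alpha=0$ and write $Z_n=Y_n-M(X_n)$. These variables are martingale differences satisfying (5). We write $\Delta_k$ for $\Delta_k(\mathbb N)$.

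*Proof of Theorem 1.* Clearly (b) implies (a).

**Sufficiency of (12).** Condition (12) does not depend on the order, and by Lemma C it gives $\Delta_k\to0$ with probability one. So (b) will follow from the pathwise implication

$$\Delta_k\to0\quad\Longrightarrow\quad X_n\to0.\tag{14}$$

To prove (14), fix $\eta>0$ and let $\gamma$ be the infimum in (9). An interval of indices whose steps have sum $s$ meets at most $s+2$ blocks. Hence there is an $N$ such that, for $N\le i\le l$,

$$ca_i\le\min(1,\eta),\qquad|a_iZ_i|\le\eta,\qquad\Big|\sum_{n=i}^la_nZ_n\Big|\le\eta+\frac\gamma2\sum_{n=i}^la_n.$$

If $i\ge N$ and $X_n\ge\eta$ for $i\le n\le l$, it follows that

$$X_{l+1}\le X_i+\eta-\frac\gamma2\sum_{n=i}^la_n.\tag{15}$$

Since $\sum a_n=\infty$, we have $X_n<\eta$ infinitely often.

If $n\ge N$ and $X_n<\eta$, then $X_n-a_nM(X_n)\le\eta$. For $X_n\ge0$ this holds because $M(X_n)\ge0$. For $X_n<0$ the left side is at most $X_n+ca_n(1+|X_n|)\le ca_n$. So each later stay in $[\eta,\infty)$ begins at a point no larger than $2\eta$, and (15) gives $\limsup X_n\le3\eta$. Symmetrically, $\liminf X_n\ge-3\eta$. This proves (14).

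**Necessity of (12).** Suppose that the event $\Omega_0=\{X_n\to0\}$ has positive probability. For the moment the order is arbitrary.

Let $Z_n'=Z_n$ when $|X_n|<\delta$, and otherwise let $Z_n'$ be a new independent copy of $Z(0)$. In the enlarged filtration, the $Z_n'$ are martingale differences satisfying (5) and (6). On $\Omega_0$ they eventually equal the $Z_n$. By (1) and the continuity of $M$ at $0$, on $\Omega_0$ we have, for large $i$,

$$\sum_{n=i}^la_nZ_n'=X_i-X_{l+1}-\sum_{n=i}^la_nM(X_n)\longrightarrow0\qquad(i\to\infty),\tag{16}$$

uniformly over $l$ with $\sum_{n=i}^la_n\le1$.

We use Lévy's extension of the Borel–Cantelli lemma: if the successive conditional probabilities of adapted events have an infinite sum with probability one, then with probability one infinitely many of the events occur. The event $\{a_n|Z_n'|>\varepsilon\}$ has conditional probability at least $K^{-1}T(K\varepsilon/a_n)$. By (16), only finitely many of these events occur on $\Omega_0$. Therefore (13) holds.

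Now let the order be decreasing, so that each $D_j$ is an interval. Divide $D_j$ into $q_j=\lfloor2^{-j}|D_j|\rfloor$ runs of $2^j$ consecutive indices and a remainder. Fix $\varepsilon\le\varepsilon_0$. For large $j$, Lemma D applies to each run with $m=2^j$. By (16), on $\Omega_0$ the event in that lemma occurs for only finitely many runs. Lévy's lemma therefore gives

$$\sum_jq_j\,e^{-4K\lambda(\varepsilon2^j)}<\infty.\tag{17}$$

For $n\in D_j$, apply Lemma A(ii) with $y=\varepsilon2^j$ and $r=8K2^{-j}/a_n\ge8K$. This gives

$$H(8K\varepsilon/a_n)\le3T\big(\varepsilon/(2a_n)\big)+(\varepsilon2^j)^{-1}e^{-4K\lambda(\varepsilon2^j)}.$$

By (13) and (17), the right side has a finite sum over all indices belonging to runs. The other indices form a thin set and are covered by Lemma A(iii). Since $\varepsilon\le\varepsilon_0$ was arbitrary, the series in (12) converges for all small $\varepsilon$.

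Finally, Lemma A(ii) implies

$$H(y')\le3H(y)\qquad\text{for }y'\ge2y,\tag{18}$$

so the series converges for all $\varepsilon$. This proves that (a) implies (c), and it also proves the last assertion. ∎

*Proof of Theorem 2.* We have just seen that convergence with positive probability, in any order, implies (13).

To construct the best order, select $\min(|D_j|,2^j)$ steps from each $D_j$. Their sum is at least $\frac12\sum_j\min(2^{-j}|D_j|,1)$, which is infinite because $\sum_j2^{-j}|D_j|=\infty$. List the selected steps in decreasing order. Insert the other steps one at a time, so that the selected steps between successive insertions have sum at least $1$. Every step receives a position, and each block of the new order contains at most one inserted step.

The set $A$ of positions of the selected steps is thin. By Lemmas A(iii) and C, $\Delta_k(A)\to0$ with probability one. By (13) and the Borel–Cantelli lemma, $a_nZ_n\to0$ with probability one. Hence

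$$\Delta_k\le\Delta_k(A)+\max_{n\in B_k}|a_nZ_n|\to0,$$

and (14) applies. ∎

*Proof of Theorem 3.* By Theorems 1 and 2, statement (a) says that (13) implies (12) for every sequence satisfying (2). This follows at once from (b).

Suppose that (b) fails. Since $H(y)\to0$, for each $j\ge1$ there is a $y_j\ge1$ such that

$$2^jT(y_j)<h_j\le1,\qquad\text{where }h_j=H(2^jy_j).$$

For each $j$ take $\lceil1/h_j\rceil$ steps of size $1/(2^jy_j)$. Add the steps $1,\frac12,\frac13,\dots$, so that (2) holds.

Each group contributes at least $1$ to $\sum H(1/a_n)$, so (12) fails. Once $\varepsilon2^j\ge1$, the $j$-th group contributes at most $2T(y_j)/h_j\le2^{1-j}$ to the series in (13). The added steps contribute at most $\mu/\varepsilon$. Thus (13) holds, and (a) fails.

The assertion about $G$ follows from Lemma B. Bounded variances give $T(t)=O(t^{-2})$ by Chebyshev's inequality. ∎

## 4. Concluding Remarks

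**Examples.** Under (2) and (8)–(11), the exact conditions for convergence with probability one are as follows.

| Errors | Some order | Decreasing order, or every order |
|---|---|---|
| bounded | no further condition | $a_n^*\log n\to0$ |
| normal | $a_n^*\sqrt{\log n}\to0$ | $a_n^*\log n\to0$ |
| $\log(1/T(t))\asymp t^\beta$, $\beta>0$ | $a_n^*(\log n)^{1/\beta}\to0$ | $a_n^*(\log n)^{\max(1,1/\beta)}\to0$ |
| $T(t)\asymp t^{-p}$, $p>1$ | $\sum a_n^p<\infty$ | $\sum a_n^p<\infty$ |

In the first three rows, (4) gives $\log(1/G(y))\asymp y$, $y$ and $y^{\min(1,\beta)}$ respectively. The entries then follow because, for nonincreasing $b_n>0$, the series $\sum e^{-\varepsilon/b_n}$ converges for all $\varepsilon>0$ exactly when $b_n\log n\to0$.

For the last row, split the supremum in (4) at $t=\sqrt y$, $y/4$ and $y/2$. Whenever $T(t)=O(t^{-p})$, this gives $G(y)\le T(y/2)+O(y^{-2p})$.

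The first row shows that, for bounded errors, Wolff's assertion becomes true after a suitable rearrangement. It also accounts for (3). There the steps $1/n$ form a thin set, and each late block contains at most one other step, so the proof of Theorem 2 gives convergence. The decreasing order fails because $a_n^*\ge1/\log(n+2)$.

**Light tails.** Lemma A(i) gives $H(y)\ge y^{-1}e^{-\lambda(1)y}$ for $y\ge1$. So condition (b) of Theorem 3 fails whenever $T$ decays faster than every exponential. For such errors, no condition on the steps that is invariant under permutations can be necessary and sufficient for convergence with probability one.

**Smaller steps.** By (18), condition (12) passes from $\{a_n\}$ to any positive sequence $b_n=O(a_n)$. Hence, if the decreasing order of $\{a_n\}$ gives convergence, so does every order of every such sequence with $\sum b_n=\infty$.

**Several dimensions.** Theorems 1 and 2 extend to $\mathbb R^d$ when $M$ has a Lipschitz constant $\ell$ and $\langle x-\theta,M(x)-\alpha\rangle\ge\gamma|x-\theta|^2$ for some $\gamma>0$. Conditions (10)–(13) are then read for each coordinate of the error.

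Only (14) needs a new proof. Take $\theta=\alpha=0$, and within $B_k$ put $V_n=X_n+\sum_{i\in B_k,\,i<n}a_iZ_i$. For large $k$,

$$|V_{n+1}|\le(1-\gamma a_n/2)|V_n|+\ell a_n\Delta_k.$$

Let $\rho_k$ be the value of $|X_n|$ at the start of $B_k$. Then $\rho_{k+1}\le e^{-\gamma/4}\rho_k+(2\ell+1)\Delta_k$, and $|X_n|\le\rho_k+(2\ell+1)\Delta_k$ on $B_k$. This gives (14).

**The role of (11).** Theorem 1 becomes false if (11) is replaced by upper and lower bounds on the variance, as in [3]. Let $M(x)=x$, $\alpha=0$, $X_1=\sqrt2$ and $a_n=1/\lceil n^{1/3}\rceil$. Let the error be a random sign on $Q=\mathbb Q\cup\{\sqrt2\}$, and let it have Student's distribution with three degrees of freedom elsewhere.

In decreasing order $a_1=1$, so the process stays in $Q$ and converges by the first row of the table. If the first two steps are exchanged, the process leaves $Q$ at once and with probability one never returns. It then fails to converge, by the last row.

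This example depends discontinuously on $x$. We do not know how far (11) can be weakened for continuous families, nor whether the decreasing order remains the worst when $M$ has a jump at the root.
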